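\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ov}{\mathcal{O}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mSig}{\mathsf{\Sigma}}
\newcommand{\zv}{\boldsymbol{\zeta}}
\newcommand{\ev}{\boldsymbol{\eta}}
\newcommand{\rv}{\boldsymbol{r}}
\newcommand{\rhov}{\boldsymbol{\rho}}
\newcommand{\bv}{\mathbf{b}}

\title{Sharp GMRES iteration bounds for the two-subdomain\\ Interface Control Domain Decomposition (ICDD) method}
\author{Claude}
\date{Autonomous unpublished manuscript}

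\begin{document}
\maketitle

\begin{abstract}
We determine how many GMRES iterations the Interface Control Domain Decomposition (ICDD) method needs for an elliptic problem on two overlapping rectangles of height $H$, discretized by conforming $hp$-FEM. In the overlap, of width $\delta$, we assume that the mesh is affine, regular and quasi-uniform, and that the diffusion coefficient is Lipschitz except for a possible jump by a factor $K\ge1$ across the midline, resolved by the mesh. We prove that standard GMRES reduces the Euclidean residual by a factor $\epsilon=e^{-L}$, $1\le L\le H/\delta$, within
\[
C\Big(1+\frac{L}{\log\big(1+\sqrt{K\delta L/H}\,\big)}\Big)
\]
iterations, where $C$ is independent of the mesh size $h$, the polynomial degree $p$, $\delta$, $H$, $K$ and $\epsilon$. For thin overlaps this is $C\sqrt{H\log(1/\epsilon)/(K\delta)}$, whereas the previous estimate was of order $\delta^{-1}p^{3/2}\log(p/\epsilon)$. A matching worst-case lower bound holds for a piecewise constant coefficient on fine meshes, once $L$ exceeds a constant. For merely bounded coefficients and non-affine quadrilaterals we obtain a bound with a logarithmic dependence on $p\delta/h$, and an example shows that for such coefficients no bound can be independent of $h$. The results also hold for the Substructured Restricted Additive Schwarz (SRAS) method on the same decomposition.
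\end{abstract}

\section{Introduction}

Overlapping domain decomposition is a standard way of solving large discretized elliptic problems. Its symmetric variants have a mature theory \cite{TW}. Much less is known about the non-symmetric ones, such as the Restricted Additive Schwarz (RAS) method \cite{CS}; see the discussion in \cite{GZ}.

The Interface Control Domain Decomposition (ICDD) method \cite{DGQ13} belongs to the second group. Its unknowns are the Dirichlet data on the internal boundaries of the subdomains, and they are chosen so that the local solutions agree there. This gives a non-symmetric interface system, which is solved by GMRES. For two subdomains with matching meshes, the system is that of the Substructured RAS (SRAS) method \cite{SRAS}, as shown in \cite[Appendix A.1]{DGQ}.

The closest earlier work is that of Discacciati, Gervasio and Quarteroni \cite{DGQ}. For two overlapping rectangles and conforming $hp$-FEM, they estimate the number of iterations for a tolerance $\epsilon$ by a quantity of order $\delta^{-1}p^{3/2}\log(p/\epsilon)$, where $\delta$ is the overlap width and $p$ the polynomial degree. Their experiments are more favorable in three respects: the counts grow more slowly than $\delta^{-1}$, they do not grow with $p$, and they decrease when the diffusion coefficient has a large jump inside the overlap.

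\medskip

In this paper we identify the order of the iteration count in all these parameters. Let $H$ be the length of the interfaces and $L=\log(1/\epsilon)$. Suppose that, in the overlap, the mesh is affine, regular and quasi-uniform, and the coefficient is Lipschitz apart from a possible mesh-aligned jump by a factor $K\ge1$ on the midline. For $1\le L\le H/\delta$ we prove that
\begin{equation}\label{eq:intro}
C\Big(1+\frac{L}{\log(1+\sqrt{\theta L})}\Big),\qquad \theta=\frac{K\delta}{H},
\end{equation}
iterations suffice, uniformly in $h$ and $p$ (Theorem \ref{thm:main}, which also covers $L>H/\delta$). For $\theta L\le1$, the quantity \eqref{eq:intro} is of order $\sqrt{L/\theta}$. Thus the dependence on $p$ disappears, both $\delta^{-1}$ and $\log(1/\epsilon)$ are replaced by their square roots, and the jump acts as an enlargement of the overlap by the factor $K$. Theorem \ref{thm:lower} shows that the order \eqref{eq:intro} is attained by a model problem on fine meshes, once $L$ exceeds a constant.

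The setting of \cite{DGQ} also admits non-affine quadrilaterals and coefficients that are only bounded. For these, on meshes that are regular and quasi-uniform in the overlap, we prove a square-root bound in which $L$ is increased by $\log(1+p\delta/h)$ (Corollary \ref{cor:rough}). Some dependence on $h$ is unavoidable: Theorem \ref{thm:wedge} gives a two-valued coefficient for which the worst-case count tends to infinity as $h\to0$. The mesh independence stated in \cite{DGQ} therefore requires more than upper and lower bounds on the coefficient. We do not use the estimates of that paper.

Several of our ingredients are classical. The description of two-subdomain Schwarz methods by projections, angles and Schur complements goes back to \cite{Lions,BW,BM}, and the treatment of small overlap to \cite{DW}. With the Chebyshev bound, these tools give $O(\sqrt{H/\delta}\,L)$ iterations in an energy norm. Splittings that are stable in $p$ were constructed in \cite{Pav,SMPZ}, and a beneficial effect of jumps is known for optimized Schwarz methods \cite{GD}. To gain a further factor $\sqrt L$ we estimate all the eigenvalues and follow the idea of \cite{AL} of removing the small ones by damped factors. The resulting Gaussian decay is known asymptotically for equispaced spectra \cite{BK}. Superlinear estimates based on singular values are given in \cite{Moret} and, for optimized Schwarz methods, in \cite{Claeys}.

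The main difficulty is that GMRES works in the Euclidean norm, where estimates for Schwarz methods can deteriorate \cite{CZ}. We show that one ICDD step compensates for the whole discrepancy between the Euclidean and energy norms, in both $h$ and $p$. The proof is a local energy argument in the tradition of \cite{NS}. The high-order Caccioppoli inequality of \cite{AFM} loses powers of $p$, and we avoid such a loss by a cut-off that acts on Bernstein coefficients.

Section \ref{sec:method} describes the method and states the finite element estimates. Section \ref{sec:spectral} studies the interface matrices. Section \ref{sec:gmres} contains the iteration bounds and their sharpness. The finite element estimates are proved in Appendix \ref{sec:app}.

\section{The ICDD coupling method}\label{sec:method}

\subsection{Formulation}

Let $\Omega=(-H_1,H_2)\times(0,H)$, and consider
\[
-\nabla\cdot(\nu\nabla u)+\gamma u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
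\]
with $f\in L^2(\Omega)$, $\nu,\gamma\in L^\infty(\Omega)$ and $\gamma\ge0$. We normalize the equation so that $\nu\ge1$. For $Q\subset\Omega$ we write $a_Q(u,v)=\int_Q(\nu\nabla u\cdot\nabla v+\gamma uv)$, with $a=a_\Omega$, and $\|\cdot\|_Q$ for the $L^2$ norm on a region or a segment $Q$.

Let $0<\delta\le H$ and $\delta<2\min\{H_1,H_2\}$. We use the following subsets of $\Omega$:
\[
\begin{array}{lll}
\Omega_1=\{x<\delta/2\},&\Omega_2=\{x>-\delta/2\},&\Ov=\Omega_1\cap\Omega_2,\\[1mm]
\Gamma_1=\{x=\delta/2\},&\Gamma_2=\{x=-\delta/2\},&\Gamma_0=\{x=0\},\\[1mm]
\widetilde\Omega_1=\{x<0\},&\widetilde\Omega_2=\{x>0\},&Q_k=\Ov\cap\widetilde\Omega_k .
\end{array}
\]
We call $\Ov$, $Q_1$ and $Q_2$ \emph{strips}. A function vanishing on a vertical side of a strip $Q$ satisfies $\|v\|_Q\le\delta\|\nabla v\|_Q$. We use this without further mention to absorb reaction terms.

For $k=1,2$, let $u_k$ solve the equation in $\Omega_k$ with $u_k=\lambda_k$ on $\Gamma_k$ and $u_k=0$ on $\partial\Omega_k\setminus\Gamma_k$. ICDD selects the controls $\lambda_k$ that minimize $\|u_1-u_2\|_{\Gamma_1\cup\Gamma_2}$. They are characterized by $\lambda_1=u_2$ on $\Gamma_1$ and $\lambda_2=u_1$ on $\Gamma_2$ \cite{DGQ13,DGQ}.

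\subsection{Discretization and algebraic form}

Fix $M\ge1$. Throughout, $C$ and $c$ denote positive constants that depend only on $M$.

\begin{assumption}\label{ass:mesh}
The local meshes are restrictions of a conforming mesh of $\Omega$, and $\overline\Ov$ is a union of elements. Each element $T$ is the image of the reference triangle or square $\hat T$ under a $C^1$ diffeomorphism $F_T$, which is affine for triangles and affine on each side for quadrilaterals. For $T\subset\overline\Ov$ we have $|DF_T|\le Mh$ and $|DF_T^{-1}|\le M/h$. The nodes on each edge are the Legendre--Gauss--Lobatto (LGL) points.
\end{assumption}

In particular $h\le C\delta$, and the overlap may be a single layer of elements. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous mapped $\mathbb P_p$ or $\mathbb Q_p$ elements, $p\ge1$, with integrals evaluated exactly. We set
\[
\kappa=\frac{h}{p\,\delta}.
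\]

\begin{assumption}\label{ass:coef}
The maps $F_T$ are affine for $T\subset\overline\Ov$, and one of the following holds.
\begin{itemize}
\item[(a)] $K=1$, $\nu$ is Lipschitz in $\Ov$, and $\nu+\delta|\nabla\nu|+\delta^2\gamma\le M$ in $\Ov$.
\item[(b)] $K\ge1$, $\Gamma_0$ is a union of edges, $\nu\ge K$ in $\widetilde\Omega_2$, and $\nu$ is Lipschitz in $Q_1$ and in $Q_2$. Moreover, $\nu+\delta|\nabla\nu|+\delta^2\gamma$ is at most $M$ in $Q_1$ and at most $MK$ in $Q_2$.
\end{itemize}
\end{assumption}

A jump in the opposite direction is covered by symmetry. Outside the overlap, the mesh regularity and the upper bounds on $\nu$ and $\gamma$ play no role. Some results require, in place of Assumption \ref{ass:coef}, only
\begin{equation}\label{eq:rough}
\nu+\delta^2\gamma\le M\quad\text{in }\Ov .
\end{equation}

For a union of elements $Q$, let $X(Q)$ be the space of restrictions of $V_h$ to $Q$. Let $X^0(Q)$ consist of those restrictions that vanish on $\partial Q$; we extend them by zero. A function $w$ is \emph{discrete harmonic} in $Q$ if $a_Q(w,v)=0$ for all $v\in X^0(Q)$.

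We identify a discrete trace on $\Gamma_k$ with its vector $\zv_k$ of nodal values, and write $u_k^{\zv_k}\in X(\Omega_k)$ for its discrete harmonic extension. The ICDD system of \cite{DGQ} is
\begin{equation}\label{eq:icdd}
\mSig\boldsymbol\lambda=\boldsymbol\chi,\qquad \mSig=\mI-\mG,\qquad
\mG(\zv_1,\zv_2)=\big(u_2^{\zv_2}|_{\Gamma_1},\,u_1^{\zv_1}|_{\Gamma_2}\big),
\end{equation}
where $\boldsymbol\chi$ collects the traces of the local solutions with source $f$ and zero controls. The \emph{dual ICDD} system has the matrix $\mSig_D=(2\mI-\mSig)\mSig=\mI-\mG^2$.

\subsection{Estimates for discrete functions in the overlap}

The following four results hold under Assumption \ref{ass:mesh} and are proved in Appendix \ref{sec:app}. The first provides a product that does not raise the polynomial degree.

\begin{lemma}\label{lem:cut}
Let $\psi$ and $u$ be continuous finite element functions of degrees $1$ and $p$ on a union of elements of $\overline\Ov$. There is a continuous finite element function $\psi*u$ of degree $p$, bilinear in $(\psi,u)$, such that:
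\begin{itemize}
\item[(i)] $\psi*u=\psi u$ on each edge or element where $\psi$ is constant or $u$ vanishes;
\item[(ii)] $\|\nabla(\psi*u)\|_T\le C\big(\|\psi\|_{L^\infty(T)}\|\nabla u\|_T+\|\nabla\psi\|_{L^\infty(T)}\|u\|_T\big)$;
\item[(iii)] if $F_T$ and $\psi|_T$ are affine, then $\psi*u=\psi u+p^{-1}\bv\cdot\nabla u$ in $T$, where $\bv$ is a polynomial vector field tangent to $\partial T$ and $|\bv|+h|D\bv|\le Ch^2|\nabla\psi|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ext}
Let $\Gamma_0$ be a union of edges. For each $u\in X(Q_2)$ there is $Eu\in X(Q_1)$ with $Eu=u$ on $\Gamma_0$, $Eu=0$ on $\Gamma_2$, and
$\|\nabla Eu\|_{Q_1}\le C(\|\nabla u\|_{Q_2}+\delta^{-1}\|u\|_{Q_2})$.
\end{lemma}

\begin{lemma}\label{lem:nodal}
Let $\zv_k$ be a discrete trace on $\Gamma_k$, $k=1,2$, with Euclidean norm $\|\zv_k\|_2$.
\begin{itemize}
\item[(i)] If $w\in X(\Ov)$ equals $\zv_k$ on $\Gamma_k$ and vanishes on $\Gamma_{3-k}$, then $\kappa\|\zv_k\|_2^2\le C\|\nabla w\|_\Ov^2$.
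\item[(ii)] There is $z\in X(\Ov)$, equal to $\zv_k$ on $\Gamma_k$ and to zero on all edges and elements disjoint from $\overline{\Gamma}_k$, with $\|\nabla z\|_\Ov\le C\|\zv_k\|_2$ and $\|z\|^2_{\Gamma_k}\le C(h/p)\|\zv_k\|_2^2$.
\end{itemize}
\end{lemma}

The last estimate concerns the discrete flux through a side on which a discrete harmonic function vanishes. The factor $\kappa^{1/2}$ in it is what removes $h$ and $p$ from the iteration count.

\begin{theorem}\label{thm:flux}
Let the strip $Q$, with vertical sides $\Gamma$ and $\Gamma'$, be a union of affine elements. Let $\nu\ge1$ be Lipschitz in $Q$, with $\nu+\delta|\nabla\nu|+\delta^2\gamma\le M$ there. If $w\in X(Q)$ is discrete harmonic in $Q$ and vanishes on $\Gamma$, and $z\in X(Q)$ vanishes on $\Gamma'$, then
\[
|a_Q(w,z)|\le C\|\nabla w\|_Q\big(\delta^{-1/2}\|z\|_\Gamma+\kappa^{1/2}\|\nabla z\|_Q\big).
\]
\end{theorem}

\section{Spectral properties of the ICDD matrices}\label{sec:spectral}

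We first recall why $\mSig$ is self-adjoint in an energy inner product. We then bound all its eigenvalues and compare the energy norm with the Euclidean one.

\subsection{Variational form of the interface conditions}

For $\zv=(\zv_1,\zv_2)$, let $\Hc\zv$ be the function of least energy in $V_h$ with these traces on $\Gamma_1$ and $\Gamma_2$. Define the symmetric positive definite matrices $\mS=(\mS_{k\ell})_{k,\ell=1,2}$ and $\mD$ by
\[
\ev^T\mS\zv=a(\Hc\zv,\Hc\ev),\qquad \mD=\operatorname{diag}(\mS_{11},\mS_{22}),
\]
and let $\|\zv\|_\mD^2=\zv^T\mD\zv$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\mB=\mS_{11}^{-1/2}\mS_{12}\mS_{22}^{-1/2}$, continued by zeros. Since $\mS$ is positive definite, $\sigma_1<1$. We set
\[
\mu_j=1-\sigma_j^2,\qquad \tau_j=\mu_j^{-1}-1\qquad(j\ge1).
\]

\begin{lemma}\label{lem:sym}
We have $\mSig=\mD^{-1}\mS$. Hence $\mG$ and $\mSig_D$ are self-adjoint in the $\mD$ inner product, and each eigenvalue of $\mSig_D$ is one of the $\mu_j$.
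\end{lemma}

\begin{proof}
Given $\zv_2$, let $u\in V_h$ have least energy among the functions with this trace on $\Gamma_2$. Then $u$ is $a$-orthogonal to $X^0(\Omega_2)$, so $u=u_2^{\zv_2}$ in $\Omega_2$. Its trace $\zv_1$ on $\Gamma_1$ minimizes $\zv^T\mS\zv$, so $\zv_1=-\mS_{11}^{-1}\mS_{12}\zv_2$. Exchanging the indices, we obtain $\mG=\mI-\mD^{-1}\mS$. Finally, $\mD^{1/2}\mG^2\mD^{-1/2}=\operatorname{diag}(\mB\mB^T,\mB^T\mB)$.
\end{proof}

\subsection{Distribution of the eigenvalues}

\begin{theorem}\label{thm:eig}
Under Assumptions \ref{ass:mesh} and \ref{ass:coef},
\begin{equation}\label{eq:tau}
\tau_j\le\frac CK\Big(1+\frac{H}{j\delta}\Big)\qquad\text{for all }j\ge1 .
\end{equation}
Under Assumption \ref{ass:mesh} and \eqref{eq:rough}, the same holds with $K=1$.
\end{theorem}

\begin{proof}
Given $\zv_2$, let $u$ be as in the previous proof and $w=\Hc(0,\zv_2)$. Then $a(w,w)=\zv_2^T\mS_{22}\zv_2$ and $a(u,u)=\zv_2^T(\mS_{22}-\mS_{21}\mS_{11}^{-1}\mS_{12})\zv_2$. The nonzero $\tau_j$ are therefore the nonzero eigenvalues, in decreasing order, of the Rayleigh quotient
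\[
R(\zv_2)=\frac{a(w,w)-a(u,u)}{a(u,u)} .
\]
Let $v\in X^0(\Omega_2)$ equal $u$ on $\Gamma_1$. Then $u-v$ has the traces of $w$, and $a(u,v)=0$. Hence $a(w,w)\le a(u,u)+a(v,v)$, that is,
\begin{equation}\label{eq:R}
R(\zv_2)\le a(v,v)/a(u,u).
\end{equation}

Expand $u=\sum_{i\ge1}\hat u_i(x)s_i(y)$, where $s_i(y)=\sqrt{2/H}\sin(i\pi y/H)$. By the min--max principle, it suffices to bound $R$ under the $j-1$ linear conditions $\hat u_i(0)=0$, $i<j$. Since $\hat u_i(0)^2=-2\int_0^{H_2}\hat u_i\hat u_i'$, we have
\[
\frac{i\pi}H\hat u_i(0)^2\le\int_0^{H_2}\Big((\hat u_i')^2+\frac{i^2\pi^2}{H^2}\hat u_i^2\Big),
\qquad\text{so}\qquad
\|u\|_{\Gamma_0}^2\le\frac H{j\pi}\|\nabla u\|^2_{\widetilde\Omega_2}.
\]
Every strip $Q$ satisfies $\|u\|_Q^2\le2\delta\|u\|_{\Gamma_0}^2+\delta^2\|\nabla u\|_Q^2$. Thus
\begin{equation}\label{eq:strip}
\delta^{-2}\|u\|_Q^2\le\|\nabla u\|_Q^2+\frac H{j\delta}\|\nabla u\|^2_{\widetilde\Omega_2}.
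\end{equation}

Suppose that \eqref{eq:rough} holds, which includes case (a). Take $v=(\frac12+\frac x\delta)*u$ in $\Ov$ and $v=u$ in $\Omega_2\setminus\Ov$. Lemma \ref{lem:cut} and \eqref{eq:strip} give $a(v,v)\le C(1+H/(j\delta))\,a(u,u)$, as required.

In case (b), take $v=u$ in $\widetilde\Omega_2$ and $v=Eu$ in $Q_1$, and write $a_k=a_{\widetilde\Omega_k}$. Lemma \ref{lem:ext}, inequality \eqref{eq:strip} for $Q_2$, and $\nu\ge K$ in $\widetilde\Omega_2$ give
\[
a_1(v,v)\le\eta\,a_2(u,u),\qquad \eta=\frac CK\Big(1+\frac H{j\delta}\Big).
\]
From $a(u,v)=0$ we get $a_2(u,u)=-a_1(u,v)\le\big(\eta\,a_1(u,u)\,a_2(u,u)\big)^{1/2}$, and so $a_2(u,u)\le\eta\,a_1(u,u)$. Therefore $a(v,v)=a_2(u,u)+a_1(v,v)\le\eta\,a(u,u)$, and \eqref{eq:R} concludes the proof.
\end{proof}

\subsection{From the energy norm to the Euclidean norm}

\begin{theorem}\label{thm:norm}
Under Assumptions \ref{ass:mesh} and \ref{ass:coef}, for all $\zv$,
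\begin{equation}\label{eq:norms}
\|\zv\|_2\le C\kappa^{-1/2}\|\zv\|_\mD,\qquad \|\mG\zv\|_\mD\le C\kappa^{1/2}\|\zv\|_2 .
\end{equation}
Consequently, for every polynomial $q$ and $i=1,2$,
\begin{equation}\label{eq:calculus}
\|q(\mSig_D)\mG^i\|_2\le C\sup_{j\ge1}|q(\mu_j)| .
\end{equation}
Under Assumption \ref{ass:mesh} and \eqref{eq:rough}, estimate \eqref{eq:calculus} holds with $C\kappa^{-1/2}$ in place of $C$.
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:norms} is Lemma \ref{lem:nodal}(i) applied to $\Hc(\zv_1,0)$ and $\Hc(0,\zv_2)$.

For the second, note that $\ev^T\mD\mG\zv=-\ev_1^T\mS_{12}\zv_2-\ev_2^T\mS_{21}\zv_1$. Fix $k$ and $\ell=3-k$. Let $w$ be the least-energy function with trace $\ev_\ell$ on $\Gamma_\ell$ and zero on $\Gamma_k$, and let $z$ be the extension of $\zv_k$ from Lemma \ref{lem:nodal}(ii). Functions of the forms $\Hc(\cdot,0)$ and $\Hc(0,\cdot)$ interact only in $\Ov$, where $w$ is discrete harmonic. Hence $\ev_\ell^T\mS_{\ell k}\zv_k=a_\Ov(w,z)$. As $a(w,w)=\ev_\ell^T\mS_{\ell\ell}\ev_\ell$, it is enough to prove
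\begin{equation}\label{eq:offdiag}
|a_\Ov(w,z)|\le C\kappa^{1/2}a(w,w)^{1/2}\|\zv_k\|_2 .
\end{equation}
Lemma \ref{lem:nodal}(ii) gives $\delta^{-1/2}\|z\|_{\Gamma_k}+\kappa^{1/2}\|\nabla z\|_\Ov\le C\kappa^{1/2}\|\zv_k\|_2$. In case (a), \eqref{eq:offdiag} thus follows from Theorem \ref{thm:flux} with $Q=\Ov$.

In case (b), $z$ vanishes on $\Gamma_0$ and is supported in the half of the overlap adjacent to $\Gamma_k$. For $k=2$ we apply Theorem \ref{thm:flux} in $Q_1$. For $k=1$ we apply it to the form $K^{-1}a$ in $Q_2$, and find
\[
|a_\Ov(w,z)|\le C\kappa^{1/2}K\|\nabla w\|_{Q_2}\|\zv_1\|_2 .
\]
The function equal to $w$ in $Q_2$ and to $Ew$ in $Q_1$ belongs to $X^0(\Ov)$. Testing with it gives
\[
K\|\nabla w\|_{Q_2}^2\le a_{Q_2}(w,w)=-a_{Q_1}(w,Ew)\le C\,a(w,w)^{1/2}\|\nabla w\|_{Q_2},
\]
which proves \eqref{eq:offdiag} in this case too.

By Lemma \ref{lem:sym}, $\|q(\mSig_D)\mG^i\zv\|_\mD\le\sup_j|q(\mu_j)|\,\|\mG\zv\|_\mD$, so \eqref{eq:norms} implies \eqref{eq:calculus}. If only \eqref{eq:rough} holds, the first inequality in \eqref{eq:norms} is unchanged, and the Cauchy--Schwarz inequality gives \eqref{eq:offdiag} without the factor $\kappa^{1/2}$.
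\end{proof}

\section{Convergence of GMRES for the interface systems}\label{sec:gmres}

We consider unrestarted GMRES in exact arithmetic. Its residuals for \eqref{eq:icdd} satisfy
\[
\|\rv^{(m)}\|_2=\min\{\|P(\mG)\rv^{(0)}\|_2:\ \deg P\le m,\ P(1)=1\}.
\]
Let $m(\epsilon)$ be the least $m$ such that $\|\rv^{(m)}\|_2\le\epsilon\|\rv^{(0)}\|_2$ for every $\rv^{(0)}$. Define $m_D(\epsilon)$ in the same way for the dual system. Since $\mSig_D=\mI-\mG^2$, we have $m(\epsilon)\le2m_D(\epsilon)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mesh} and \ref{ass:coef} hold, and let $\theta=K\delta/H$. There is $C_*$, depending only on $M$, such that for all integers $n,N\ge1$
\begin{equation}\label{eq:residual}
\|\rv^{(2nN+1)}\|_2\le\Big(\frac{C_*}{N^2\min\{K,n\theta\}}\Big)^n\|\rv^{(0)}\|_2 .
\end{equation}
The dual ICDD method satisfies the same bound at step $nN+1$. Moreover, for $L=\log(1/\epsilon)\ge1$,
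\begin{equation}\label{eq:count}
\max\{m(\epsilon),m_D(\epsilon)\}\le C\Big(1+\frac{L}{\log\big(1+\sqrt{\min\{K,\theta L\}}\,\big)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The Fej\'er polynomial $F$ of degree $N-1$ is defined by $F(\sin^2\omega)=\big(\sin(N\omega)/(N\sin\omega)\big)^2$. It satisfies $F(0)=1$ and $0\le F(t)\le1/(N^2t)$ on $(0,1]$. Put
\[
q(t)=\prod_{j=1}^n\Big[\Big(1-\frac t{\mu_j}\Big)F(t)\Big].
\]
Then $q$ has degree $nN$, $q(0)=1$, and $q$ vanishes at $\mu_1,\dots,\mu_n$. For $\mu_n\le t\le1$, the modulus of the $j$th factor is at most $N^{-2}(\mu_j^{-1}-t^{-1})\le N^{-2}\tau_j$. For $j\le n$, Theorem \ref{thm:eig} gives $\tau_j\le C(n/j)/\min\{K,n\theta\}$. Since $n^n/n!\le e^n$,
\[
\sup_j|q(\mu_j)|\le\prod_{j=1}^n\frac{\tau_j}{N^2}\le\Big(\frac{eC}{N^2\min\{K,n\theta\}}\Big)^n .
\]
The matrix $q(\mSig_D)\mG$ is an admissible residual polynomial of degree $2nN+1$ in $\mSig$. Likewise $q(\mSig_D)\mG^2$ is one of degree $nN+1$ in $\mSig_D$. Now \eqref{eq:residual} and its dual counterpart follow from \eqref{eq:calculus}.

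To prove \eqref{eq:count}, let $s=\min\{K,\theta L\}$. Choose $s_0\ge e^2$ such that $2\sqrt t/\log t\ge C_*$ for all $t\ge s_0$.

If $s\le s_0$, take $n=\lceil L\rceil$ and $N=\lceil\sqrt{eC_*/s}\,\rceil$. The factor in \eqref{eq:residual} is at most $e^{-n}\le\epsilon$, and $nN\le CL/\sqrt s\le CL/\log(1+\sqrt s)$.

If $s>s_0$, take $N=1$ and $n=\lceil2L/\log s\rceil$. Then $\min\{K,n\theta\}\ge2s/\log s\ge C_*\sqrt s$. The factor is at most $s^{-n/2}\le\epsilon$, and $n\le1+2L/\log(1+\sqrt s)$.
\end{proof}

For $L\le H/\delta$ we have $\theta L\le K$, and \eqref{eq:count} becomes \eqref{eq:intro}. For every $L\ge1$ it implies
\[
m(\epsilon)\le C\Big(\sqrt{\frac{H}{K\delta}\log\frac1\epsilon}+\log\frac1\epsilon\Big).
\]
In particular, the count is bounded independently of $\delta$ as long as $K\ge H/\delta$. This agrees with the trend reported in \cite{DGQ} for large jumps.

\begin{corollary}\label{cor:rough}
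Let Assumption \ref{ass:mesh} and \eqref{eq:rough} hold, and let $\epsilon\le1/e$. Then
\[
\max\{m(\epsilon),m_D(\epsilon)\}\le C\big(\sqrt{HL'/\delta}+L'\big),\qquad L'=\log\frac{1+p\delta/h}{\epsilon}.
\]
\end{corollary}

\begin{proof}
By the last statements of Theorems \ref{thm:eig} and \ref{thm:norm}, \eqref{eq:residual} holds with $K=1$ and the extra factor $\kappa^{-1/2}\le1+p\delta/h$. Hence \eqref{eq:count} holds with $K=1$ and $L'$ in place of $L$.
\end{proof}

\subsection{Sharpness of the estimate}

From now on $H_1=H_2=H$ and $\gamma=0$. A statement holds \emph{on fine meshes} if it holds for all $p\ge1$ and all meshes that satisfy the bounds of Assumption \ref{ass:mesh} on every element of $\Omega$, with $h$ small enough. The threshold for $h$ may depend on all the data except $p$.

Let $\Gc$ be the operator on $H^{1/2}_{00}(\Gamma_1)\times H^{1/2}_{00}(\Gamma_2)$ defined as in \eqref{eq:icdd} with exact harmonic extensions. Let $\|\cdot\|$ be the norm of $L^2(\Gamma_1\cup\Gamma_2)$.

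\begin{lemma}\label{lem:transfer}
Let $\rhov=(\rho,0)$, with $\rho$ smooth and zero at the ends of $\Gamma_1$. Suppose that $\rhov,\Gc\rhov,\dots,\Gc^m\rhov$ are linearly independent, and that $\|P(\Gc)\rhov\|\ge b\|\rhov\|$ whenever $\deg P\le m$ and $P(1)=1$. Then, on fine meshes, some $\rv^{(0)}\ne0$ gives $\|\rv^{(m)}\|_2\ge cb\|\rv^{(0)}\|_2$.
\end{lemma}

\begin{proof}
Extend $\rho$ to a smooth $v\in H^1_0(\Omega)$. Let $v_h$ be its interpolant of degree one, and take $\rv^{(0)}=(v_h|_{\Gamma_1},0)$. Let $\Pi_k$ be the $a$-orthogonal projection onto $X^0(\Omega_k)$. The nonzero component of $\mG^i\rv^{(0)}$ is a trace of $\cdots(I-\Pi_2)(I-\Pi_1)v_h$, with $i$ alternating factors.

As $h\to0$, $\Pi_k$ converges strongly to the projection onto $H^1_0(\Omega_k)$. The convergence is uniform in $p$, since $X^0(\Omega_k)$ contains the space of degree one. Thus $\mG^i\rv^{(0)}\to\Gc^i\rhov$ in $L^2$ for $i\le m$. The limiting Gram matrix is positive definite, so for small $h$ we have $\|P(\mG)\rv^{(0)}\|\ge\frac b2\|\rv^{(0)}\|$ for all admissible $P$.

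Finally, $\|\zv\|^2\le C(h/p)\|\zv\|_2^2$ for all $\zv$ by Lemma \ref{lem:nodal}(ii). Also $(h/p)\|\rv^{(0)}\|_2^2\le C\|\rv^{(0)}\|^2$, because $\rv^{(0)}$ is linear on each edge.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\nu=1$ in $\widetilde\Omega_1$ and $\nu=K\ge1$ in $\widetilde\Omega_2$. There is $L_0$, depending only on $M$, such that for $L_0\le L=\log(1/\epsilon)\le H/\delta$ we have, on fine meshes,
\[
2m_D(\epsilon)\ge m(\epsilon)\ge c\Big(1+\frac L{\log(1+\sqrt{\theta L})}\Big).
\]
\end{theorem}

\begin{proof}
\emph{The spectrum.} Let $\beta_j=\tanh(j\pi\delta/(2H))\coth(j\pi)\in(0,1)$. Separation of variables gives $\Gc(s_j,0)=(0,g_js_j)$ and $\Gc(0,s_j)=(\tilde g_js_j,0)$, where
\[
g_j=\frac{1-\beta_j}{1+\beta_j/K},\qquad \tilde g_j=\frac{1-\beta_j}{1+K\beta_j}.
\]
With $\tilde K=K+2+K^{-1}\in[K,4K]$, the eigenvalues of $I-\Gc^2$ are
\[
\hat\mu_j=1-g_j\tilde g_j=\frac{\tilde K\beta_j}{(1+K\beta_j)(1+\beta_j/K)}=\frac{y_j}{1+y_j},\qquad y_j=\frac{\tilde K\beta_j}{(1-\beta_j)^2}.
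\]
The derivative of $\hat\mu$ with respect to $\beta$ lies in $[0,4K]$. Both $\beta_1$ and $\beta_{j+1}-\beta_j$ are at most $\frac{\pi\delta}{2H}\coth\pi$, and $\hat\mu_j\to1$. Therefore
\begin{equation}\label{eq:dense}
\text{each interval }[t,t+7\theta]\text{ with }0<t<1\text{ contains some }\hat\mu_j .
\end{equation}
For real $j\in[1,H/\delta]$ we have $cj\delta/H\le\beta_j\le\min\{Cj\delta/H,\,0.93\}$. With $\phi(t)=t/\sinh t$, also
\[
j\,\frac{d}{dj}\log\beta_j=\phi(j\pi\delta/H)-\phi(2\pi j)\ge\phi(\pi)-\phi(2\pi)>0 .
\]
It follows that
\begin{equation}\label{eq:sep}
g_j\ge c,\qquad y_j\le Cj\theta,\qquad |y_i-y_j|\ge c|i-j|\theta\qquad(1\le i,j\le H/\delta).
\end{equation}

\emph{The initial residual.} We use the weights known from the worst-case analysis of GMRES for normal matrices \cite{LT}. Select distinct eigenvalues $x_i=\hat\mu_{j_i}$, $0\le i\le d$, with $g_{j_i}\ge c$. Set
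\[
\ell_i=\prod_{l\ne i}\frac{x_l}{|x_l-x_i|},\qquad \Lambda=\sum_i\ell_i,\qquad \rho=\sum_i(\ell_i/\Lambda)^{1/2}s_{j_i},
\]
so that $\|\rhov\|=1$. If $\deg q\le d$, Lagrange interpolation and the Cauchy--Schwarz inequality give $q(0)^2\le\Lambda\sum_i\ell_iq(x_i)^2$. Write a polynomial of degree at most $2d+1$ as $P(t)=q_0(1-t^2)+tq_1(1-t^2)$, with $\deg q_0,\deg q_1\le d$. Then
\[
\|P(\Gc)\rhov\|^2=\sum_i\frac{\ell_i}\Lambda\big(q_0(x_i)^2+g_{j_i}^2q_1(x_i)^2\big)\ge c\Lambda^{-2}P(1)^2,
\]
and the sum vanishes only for $P=0$. Take $L_0\ge20$ large enough. By Lemma \ref{lem:transfer}, $m(\epsilon)>2d+1$ on fine meshes whenever $\Lambda\le2e^{L/2}$. It remains to choose nodes with this property and with $d+1\ge cL/\log(1+\sqrt{\theta L})$.

\emph{The case $\theta L\le1/10$.} Let $n=\lfloor L/20\rfloor$, $A=14\theta/n$ and $d=\lfloor(4A)^{-1/2}\rfloor$, so that $d+1\ge c\sqrt{L/\theta}$. For $0\le i\le d$ put
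\[
t_i=A\big(n^2+i^2+n\min\{i,n\}\big).
\]
Then $t_i+7\theta\le A(3n^2+i^2)\le1/2$. By \eqref{eq:dense} we can choose $x_i\in[t_i,t_i+7\theta]$, and $g_{j_i}\ge1-x_i\ge1/2$.

For $l\ne i$ we have $|t_l-t_i|\ge A\max\{n,|l^2-i^2|\}$, while $7\theta=An/2$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$,
\[
|x_l-x_i|\ge A|l^2-i^2|\,e^{-n/(l-i)^2}.
\]
The product $\prod_{l\ne i}|l^2-i^2|$ equals $(d!)^2$ for $i=0$ and $(d-i)!\,(d+i)!/2\ge(d!)^2/2$ for $i\ge1$. Hence
\[
\ell_i\le2e^{4n}\frac{3n^2}{3n^2+i^2}\prod_{l\ge1}\Big(1+\frac{3n^2}{l^2}\Big)
=2e^{4n}\frac{3n^2}{3n^2+i^2}\,\frac{\sinh(\sqrt3\pi n)}{\sqrt3\pi n}.
\]
As $\sum_{i\ge0}3n^2/(3n^2+i^2)\le1+\sqrt3\pi n/2$, we obtain $\Lambda\le e^{10n}\le e^{L/2}$.

\emph{The case $\theta L>1/10$.} Take $j_i=i+1$, with $d+1\le L\le H/\delta$. By \eqref{eq:sep},
\[
\ell_i=\prod_{l\ne i}\frac{y_{l+1}(1+y_{i+1})}{|y_{l+1}-y_{i+1}|}\le\big(C(1+\theta L)\big)^d\binom{d+1}{i+1}.
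\]
Thus $\Lambda\le2(C_1(1+\theta L))^d$ for a constant $C_1\ge e$. The choice $d=\lfloor L/(2\log(C_1(1+\theta L)))\rfloor$ meets all the requirements, because $\log(C_1(1+\theta L))\le C\log(1+\sqrt{\theta L})$ in this case.
\end{proof}

\subsection{A bounded coefficient without mesh independence}

We now show that the regularity of $\nu$ in Assumption \ref{ass:coef} cannot simply be dropped. The example uses a corner singularity of the kind studied in \cite{Kellogg}, placed on $\Gamma_1$.

\begin{theorem}\label{thm:wedge}
Let $\nu=9$ in the wedge $\{|y-H/2|<\delta/2-x\}$ and $\nu=1$ in the rest of $\Omega$. There is $\epsilon_0>0$, depending only on $M$, such that for every $\delta\le H$ and every integer $m\ge1$ we have $m(\epsilon_0)>m$ on fine meshes.
\end{theorem}

\begin{proof}
Use polar coordinates $(r,\vartheta)$, $0<\vartheta<\pi$, in the half-plane $x<\delta/2$, centered at the tip of the wedge. Let $\alpha=\frac4\pi\arctan\frac13<\frac12$. Define $\Theta=\sin(\alpha\vartheta)$ on $(0,\pi/4)$ and $\Theta=\frac13\cos(\alpha(\vartheta-\pi/2))$ on $(\pi/4,\pi/2)$, and extend it symmetrically about $\pi/2$. Then $-(\nu\Theta')'=\alpha^2\nu\Theta$. Being positive, $\Theta$ is the first Dirichlet eigenfunction of this problem.

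Let $\rho_*\ge0$ be a smooth nonzero boundary datum supported in $\{\vartheta=0,\ 1<r<2\}$. Let $U$ solve $\nabla\cdot(\nu\nabla U)=0$ in the half-plane with this datum, and lie in $H^1$ in the variables $(\log r,\vartheta)$. As a function of $\log r$, the coefficient $\hat U=\int_0^\pi\nu U\Theta\,d\vartheta$ satisfies $-\hat U''+\alpha^2\hat U=\alpha\rho_*$. It is therefore a positive multiple of $r^{-\alpha}$ for $r>2$, and the other angular modes decay faster. Hence $U_n=n^\alpha U(nr,\vartheta)$ converges to $c_0r^{-\alpha}\Theta$, with $c_0>0$, in $H^1$ of every half-annulus. The data $\rhov_n=(U_n|_{\Gamma_1},0)$ have shrinking supports, and $\|\rhov_n\|\to0$ because $\alpha<1/2$.

Let $\psi(r)$ be smooth, equal to $1$ near $r=0$ and to $0$ for $r\ge\delta/2$. For large $n$, the harmonic extension of $U_n|_{\Gamma_1}$ to $\Omega_1$ is $\psi U_n+\phi_n$, where $\phi_n\in H^1_0(\Omega_1)$ solves
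\[
a(\phi_n,v)=\int_{\Omega_1}\nu\,\nabla\psi\cdot(v\nabla U_n-U_n\nabla v)\qquad\forall v\in H^1_0(\Omega_1).
\]
Thus $\phi_n\to\phi$ in $H^1$. The function $u^*=c_0\psi r^{-\alpha}\Theta+\phi$ solves the homogeneous equation in $\Omega_1$ but is not in $H^1(\Omega_1)$. Moreover, $\Gc\rhov_n\to\boldsymbol g=(0,u^*|_{\Gamma_2})$ in $H^{1/2}_{00}$.

A solution in $\Omega_k$ that vanishes on $\Gamma_{3-k}$ and on $\partial\Omega$ vanishes in $\Omega_k\setminus\Ov$. It then vanishes in all of $\Omega_k$ by unique continuation, since it is harmonic on each polygon where $\nu$ is constant. Therefore $\Gc$ is injective, and $\boldsymbol g$ is not in its range. It follows that $\boldsymbol g,\Gc\boldsymbol g,\dots,\Gc^{m-1}\boldsymbol g$ are linearly independent: a linear relation, after cancelling its lowest power of $\Gc$, would put $\boldsymbol g$ in the range.

Since $\rhov_n/\|\rhov_n\|$ tends weakly to zero in $L^2$, the Gram matrix of $\rhov_n/\|\rhov_n\|,\Gc\rhov_n,\dots,\Gc^m\rhov_n$ has a positive definite, block diagonal limit. So there is $b_m>0$ such that, for large $n$ and all $P(t)=\sum_{i\le m}P_it^i$,
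\[
\|P(\Gc)\rhov_n\|^2\ge\tfrac12P_0^2\|\rhov_n\|^2+b_m\sum_{i\ge1}P_i^2 .
\]
If $P(1)=1$, then $|P_0|\ge1/2$ or $\sum_{i\ge1}P_i^2\ge1/(4m)$. In both cases $\|P(\Gc)\rhov_n\|\ge\|\rhov_n\|/3$ for large $n$, and Lemma \ref{lem:transfer} applies with $b=1/3$.
\end{proof}

\begin{remark}
In this example $\|\Gc\rhov_n\|/\|\rhov_n\|\to\infty$. The $L^2$ contraction of \cite[Theorem 1]{DGQ} thus does not extend to every $\nu\in L^\infty(\Omega)$. Its proof replaces $\nu$ by a bound in an integral whose integrand, $\nu u\,\partial_xu$, may change sign.
\end{remark}

\section{Conclusions and future work}

Under Assumptions \ref{ass:mesh} and \ref{ass:coef}, the GMRES iteration count of ICDD, dual ICDD and SRAS on two rectangles is bounded independently of $h$ and $p$. For $L_0\le\log(1/\epsilon)\le H/\delta$, its worst-case order is \eqref{eq:intro}, in which the overlap and the jump enter only through $K\delta/H$. For general bounded coefficients a square-root bound remains valid with a logarithmic term, but mesh independence can fail.

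We do not know whether the logarithmic term in Corollary \ref{cor:rough} is needed for non-affine quadrilaterals when $\nu$ is smooth. We have not treated strongly anisotropic elements in the overlap, the mass-weighted (``weak'') variants of \cite{DGQ}, non-matching meshes, three dimensions, or more than two subdomains.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Classical results}

We use the following facts, all with constants independent of $p$.

\begin{itemize}
\item[(F1)] \cite[Sect.~7]{BCMP} Let $g$ be continuous on $\partial\hat T$ and of degree at most $p$ on each side. Then $g$ has an extension $v$ in $\mathbb P_p$ (triangle) or $\mathbb Q_p$ (square) with $\|v\|_{H^1(\hat T)}\le C\|g\|_{H^{1/2}(\partial\hat T)}$.

\item[(F2)] \cite[Sect.~4]{BS} Let $Q$ carry an affine, regular, quasi-uniform mesh of size $h\le C$. Every $\phi\in H^2(Q)\cap H^1_0(Q)$ has an approximant $\phi_h\in X^0(Q)$ with $\|\phi-\phi_h\|_{H^1(Q)}\le C(h/p)\|\phi\|_{H^2(Q)}$. The construction is local, so $C$ depends only on the mesh constants.

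\item[(F3)] \cite[Sect.~4]{BeM}, \cite[Sect.~5.3]{CHQZ} Let $\xi_i=\cos t_i$, $0=t_0<\dots<t_p=\pi$, be the LGL nodes and $\omega_i$ the weights. The rule is exact in degree $2p-1$, and $\int_{-1}^1g^2\le\sum_i\omega_ig(\xi_i)^2$ for $g\in\mathbb P_p$. Also $\omega_0=\omega_p=2/(p(p+1))$, and $\omega_i\le Cp^{-1}\sin t_i$ for $0<i<p$. The nodes interlace with the Gauss nodes, so Bruns' inequalities \cite[Theorem 6.21.2]{Szego} give
\[
t_i\in J_i=\Big(\frac{(2i-1)\pi}{2p+1},\frac{(2i+2)\pi}{2p+1}\Big).
\]
In particular $\sin t_i\ge c/p$ for $0<i<p$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:cut}}

On the reference element, expand $u=\sum_\alpha c_\alpha B_\alpha$ in the Bernstein basis of degree $p$, and let $x_\alpha$ be the associated equispaced points. Define
\[
\psi*u=\sum_\alpha\psi(x_\alpha)\,c_\alpha B_\alpha .
\]
On each side this reduces to the same operation in one variable. Hence $\psi*u$ is continuous across edges, and (i) holds.

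On the triangle, let $V_i$ be the vertices, $l_i$ the barycentric coordinates, and $\partial_{ij}=(V_i-V_j)\cdot\nabla$. Then $l_il_j\partial_{ij}B_\alpha=(\alpha_il_j-\alpha_jl_i)B_\alpha$ and $l_i(x_\alpha)=\alpha_i/p$. Summing over $j\neq i$ gives the first of the identities
\begin{equation}\label{eq:bern}
l_i*u=l_iu+\frac1p\sum_{j\ne i}l_il_j\,\partial_{ij}u,\qquad\quad
\xi*u=\xi u+\frac1p\,\xi(1-\xi)\,\partial_\xi u .
\end{equation}
The second is its analogue on the square $[0,1]^2$ with coordinates $(\xi,\eta)$, where also $(\xi\eta)*u=\xi*(\eta*u)$.

Expansion in Legendre polynomials gives $\int_0^rs(r-s)g'(s)^2ds\le p(p+1)\int_0^rg^2$ for $g\in\mathbb P_p$. Apply this to $u$ and to its first derivatives, on the chords parallel to a side. It shows that the operators \eqref{eq:bern} are bounded in $H^1(\hat T)$ uniformly in $p$.

On $\hat T$, the function $\psi$ is one of its vertex values plus a combination of the $l_i$, or of $\xi,\eta,\xi\eta$, with coefficients bounded by $Ch\|\nabla\psi\|_{L^\infty(T)}$. Scaling gives (ii). In the affine case the term $\xi\eta$ is absent. The fields $l_il_j(V_i-V_j)$, $(\xi(1-\xi),0)$ and $(0,\eta(1-\eta))$ are tangent to $\partial\hat T$, so (iii) follows from \eqref{eq:bern}. \qed

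\subsection{Proof of Lemma \ref{lem:ext}}

Let $U(x,y)=u(|x|,y)$ in $\Ov$. Let $u_0$ be its Cl\'ement interpolant of degree one \cite{Clement}, taken to vanish on the horizontal sides. Then $\|\nabla u_0\|_\Ov+h^{-1}\|U-u_0\|_\Ov\le C\|\nabla u\|_{Q_2}$.

For each vertex $V\in\overline\Gamma_0$, with hat function $\phi_V$, put $u_V=\phi_V*(u-u_0)$ in $Q_2$. By Lemma \ref{lem:cut}, $u_V$ vanishes on $\partial\Omega$ and on all edges not containing $V$, and
\[
\sum_Vu_V=u-u_0\ \text{ on }\Gamma_0,\qquad \sum_V\|\nabla u_V\|_{Q_2}^2\le C\|\nabla u\|_{Q_2}^2 .
\]

Let $f,g\in\mathbb P_p$ satisfy $f(0)=g(0)$ and $f(1)=g(1)=0$. Consider the function on $\partial\hat T$ that equals $f$ and $g$ on two sides, parametrized from their common vertex, and vanishes on the other sides. By \cite[Sect.~1.5.2]{Grisvard}, its $H^{1/2}(\partial\hat T)$ norm is equivalent to $[f,g]$, where
\[
[f,g]^2=\|f\|_{H^{1/2}(0,1)}^2+\|g\|_{H^{1/2}(0,1)}^2+\int_0^1\Big(\frac{(f-g)^2}s+\frac{f^2+g^2}{1-s}\Big)ds .
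\]
Let $g_0,\dots,g_r$, with $r\le C$, be the traces of $u_V$ on the consecutive edges of $\overline Q_2$ issuing from $V$. The triangle, trace and Friedrichs inequalities give
\[
[g_0,g_0]+[g_0,g_r]\le C\sum_{i=1}^r[g_{i-1},g_i]\le C\|\nabla u_V\|_{Q_2}.
\]

Now consider the edges of $\overline Q_1$ issuing from $V$. The first and the last lie on $\Gamma_0$ or on $\partial\Omega$. Give them the corresponding traces $g_0$ and $g_r$, noting that a trace on $\partial\Omega$ is zero. Give the intermediate ones the trace $g_0$, and all remaining edges the trace zero. Lifting these data by (F1) on each element at $V$ gives $v_V\in X(Q_1)$ with $v_V=u_V$ on $\Gamma_0$ and
\[
\|\nabla v_V\|_{Q_1}+h^{-1}\|v_V\|_{Q_1}\le C\|\nabla u_V\|_{Q_2}.
\]
The supports of the $v_V$ have bounded overlap, and $h\le C\delta$. By Lemma \ref{lem:cut}, the function $Eu=(1+2x/\delta)*(u_0+\sum_Vv_V)$ has the required properties. \qed

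\subsection{Proof of Lemma \ref{lem:nodal}}

For $g\in\mathbb P_p$ on $(-1,1)$, let $f(t)=g(\cos t)$, a trigonometric polynomial of degree at most $p$.

(i) The intervals $J_i$ have length comparable to $1/p$ and bounded overlap. The one-dimensional Sobolev inequality on each $J_i$, followed by the inequalities of Bernstein and H\"older, gives
\[
\sum_ig(\xi_i)^2\le C\int_0^{2\pi}\big(pf^2+p^{-1}(f')^2\big)\le Cp\int_{-1}^1\frac{g^2\,d\xi}{\sqrt{1-\xi^2}}\le Cp\|g\|^2_{L^6(-1,1)} .
\]
Traces of $H^1(\hat T)$ lie in $L^6$. Thus, for an edge $e\subset\overline\Gamma_k$ of an element $T\subset\overline\Ov$, the sum of $w^2$ over the nodes of $e$ is at most $Cp(h^{-1}\|w\|_e^2+\|\nabla w\|_T^2)$. Sum over $e$, and use $\|w\|_{\Gamma_k}^2\le\delta\|\nabla w\|_\Ov^2$ and $h\le C\delta$.

(ii) The bound on $\|z\|_{\Gamma_k}$ follows from (F3), since $\omega_i\le C/p$. Define $z$ on the edges by the values $\zv_k$ at the nodes of $\Gamma_k$ and zero at all other edge nodes, and lift by (F1). By scaling, it suffices to prove that each $g$ as in (F1) satisfies
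\begin{equation}\label{eq:half}
\|g\|^2_{H^{1/2}(\partial\hat T)}\le C\sum_{\text{nodes }x\in\partial\hat T}g(x)^2 .
\end{equation}
The nodal basis function of a vertex has $L^2(\partial\hat T)$ norm at most $C/p$, by (F3). By the inverse inequality $\|g'\|_{L^2}\le Cp^2\|g\|_{L^2}$, its $H^1(\partial\hat T)$ norm is at most $Cp$. By interpolation its $H^{1/2}$ norm is bounded. It remains to consider $g$ supported on one side, identified with $(-1,1)$, with $g(\pm1)=0$. Let $Y=\sum_ig(\xi_i)^2$.

The inequality
\[
\int_{-1}^1\frac{g^2\,d\xi}{(1-\xi^2)^s}\le\sum_{0<i<p}\frac{\omega_i\,g(\xi_i)^2}{(\sin t_i)^{2s}}
\]
holds for $s=0$ by (F3). For $s=1$ it is an equality, since the integrand is a polynomial of degree at most $2p-2$ that vanishes at $\pm1$. Interpolation with change of measure \cite{SW}, applied to the map from nodal values to $g$, extends it to $s=1/2$. With the bounds on $\omega_i$ and $\sin t_i$, the cases $s=1$ and $s=1/2$ yield
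\[
\int_{-1}^1\frac{g^2\,d\xi}{1-\xi^2}\le CY,\qquad \int_0^\pi f^2\le\frac CpY .
\]
Substituting $\xi=\cos t$, and using $\sin t\sin t'\le\sin^2\frac{t+t'}2$ and Parseval's identity, we also have
\[
\int_{-1}^1\!\int_{-1}^1\frac{|g(\xi)-g(\xi')|^2}{|\xi-\xi'|^2}
\le\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{|f(t)-f(t')|^2}{4\sin^2\frac{t-t'}2}
\le C\sum_{|n|\le p}|n||\hat f_n|^2\le Cp\int_0^\pi f^2\le CY .
\]
Hence $\|g\|^2_{H^{1/2}_{00}(-1,1)}\le CY$, which proves \eqref{eq:half}. \qed

\subsection{Proof of Theorem \ref{thm:flux}}

The statement is invariant under dilation, so we take $\delta=1$ and $\kappa=h/p$. We omit the subscript $Q$. Replacing $z$ by the discrete harmonic function with the same boundary values leaves $a(w,z)$ unchanged and does not increase $a(z,z)$. We may thus assume that $z$ is discrete harmonic.

\emph{Step 1: regularity.} If $\phi\in H^1_0(Q)$ and $-\nabla\cdot(\nu\nabla\phi)+\gamma\phi=g\in L^2(Q)$, then
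\begin{equation}\label{eq:H2}
\|\phi\|_{H^2}\le C\|g\|,
\end{equation}
with $C$ independent of the height of $Q$. Indeed, $\|\phi\|_{H^1}\le C\|g\|$ by the Poincar\'e inequality in $x$, and $\nu\Delta\phi=\gamma\phi-\nabla\nu\cdot\nabla\phi-g$. A double sine expansion gives $\|D^2\phi\|=\|\Delta\phi\|$.

Let $W$ and $Z$ be the exact solutions of the homogeneous equation in $Q$ with the boundary values of $w$ and $z$. The errors $e=w-W$ and $e'=z-Z$ belong to $H^1_0(Q)$ and are $a$-orthogonal to $X^0(Q)$. Hence
\begin{equation}\label{eq:split}
a(w,z)=a(W,Z)+a(e,e').
\end{equation}
Energy minimization gives $\|\nabla W\|+\|\nabla e\|\le C\|\nabla w\|$. The Aubin--Nitsche argument, with \eqref{eq:H2} and (F2), gives $\|e\|\le C\kappa\|\nabla w\|$. The same estimates hold for $z$, $Z$ and $e'$.

Let $\psi$ be the affine function equal to $1$ on $\Gamma$ and to $0$ on $\Gamma'$. Then $\psi W\in H^1_0(Q)$ solves the equation with right-hand side $-2\nu\nabla\psi\cdot\nabla W-W\nabla\nu\cdot\nabla\psi$. By \eqref{eq:H2},
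\begin{equation}\label{eq:psiW}
\|\psi W\|_{H^2}\le C\|\nabla w\| .
\end{equation}

\emph{Step 2: the exact flux.} The function $W$ is in $H^2$ away from $\Gamma'$, and $\partial_nW=\partial_n(\psi W)$ on $\Gamma$. Multiplying $Z$ by a smooth function of $x$, equal to $1$ near $\Gamma$ and to $0$ near $\Gamma'$, does not change $a(W,Z)$. Green's formula, the trace inequality in the $x$ direction and \eqref{eq:psiW} then give
\begin{equation}\label{eq:WZ}
|a(W,Z)|=\Big|\int_\Gamma\nu\,\partial_nW\,z\Big|\le C\|\nabla w\|\,\|z\|_\Gamma .
\end{equation}

\emph{Step 3: localization of the error.} We claim that
\begin{equation}\label{eq:local}
\int_Q\psi|\nabla e|^2\le C\kappa\|\nabla w\|^2 .
\end{equation}
By Lemma \ref{lem:cut}, $\psi*w\in X^0(Q)$. The remainder $R=\psi*w-\psi w$ lies in $H^1_0(Q)$ and equals $p^{-1}\bv\cdot\nabla w$ on each element. We have $\psi e=\psi*w-R-\psi W$, $a(e,\psi*w)=0$ and $a(W,R)=0$. Therefore
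\[
a(e,\psi e)=-a(w,R)-a(e,\psi W).
\]
Galerkin orthogonality, (F2) and \eqref{eq:psiW} give $|a(e,\psi W)|\le C\kappa\|\nabla w\|^2$. Since $\bv$ is tangent to $\partial T$, integration by parts produces no boundary term:
\[
\int_T\nu\nabla w\cdot\nabla(\bv\cdot\nabla w)=\int_T\Big(\nu\,\nabla w\cdot(D\bv)\nabla w-\tfrac12\nabla\cdot(\nu\bv)\,|\nabla w|^2\Big).
\]
The right-hand side is at most $Ch\|\nabla w\|_T^2$ in modulus. The reaction term satisfies $|\int_Q\gamma wR|\le Ch^2p^{-1}\|\nabla w\|^2$, and $h\le C$. Hence $|a(w,R)|\le C\kappa\|\nabla w\|^2$. Finally,
\[
\int_Q\psi|\nabla e|^2\le a(e,\psi e)+C\|e\|\,\|\nabla e\|,
\]
and \eqref{eq:local} follows. Exchanging $\Gamma$ and $\Gamma'$ gives $\int_Q(1-\psi)|\nabla e'|^2\le C\kappa\|\nabla z\|^2$.

\emph{Step 4: conclusion.} Insert $1=\psi+(1-\psi)$ in the diffusion part of $a(e,e')$. Then
\[
|a(e,e')|\le C\big(\|\psi^{1/2}\nabla e\|\,\|\nabla e'\|+\|\nabla e\|\,\|(1-\psi)^{1/2}\nabla e'\|+\|e\|\,\|e'\|\big)\le C\kappa^{1/2}\|\nabla w\|\,\|\nabla z\| .
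\]
Together with \eqref{eq:split} and \eqref{eq:WZ}, this proves the theorem. \qed

\end{document}
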